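\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\PP}{\mathcal{P}}

\title{A Short Proof of Peak Dominance in Deterministic MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the dominance theorem of Bertram and
Wei, which says that an optimal agent in a deterministic Markov Decision Process
(MDP) reaches the peak that has the largest value at its initial state. The
rewards that the agent collects themselves form a peak, and one chain of
inequalities shows that no peak has a larger value. The argument needs no
induction, case analysis or earlier theorem about peaks, and it also identifies
the collected rewards in order. All peaks must enter the comparison, including
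those whose reward is collected only once. The original paper asserts that these
can be left out; we show with six states that the theorem is then false.
\end{abstract}

\section{Introduction}

A deterministic MDP can be pictured as a directed graph on which an agent walks
forever, earning discounted rewards at the states it visits. An optimal policy
tells the agent where to step next. It does not say which reward the step is
for, or where the walk will settle.

Bertram and Wei \cite{explainable} approach these questions through the
\emph{peaks} of \cite{exact,memoryless}, which are functions that decay
geometrically with the distance to a reward. Baseline and combined peaks
describe rewards that are collected forever, and delta peaks describe rewards
that are collected once. Their main result \cite[Theorem 3]{explainable} is that
the agent reaches the \emph{dominant} peak, the one that is largest at its
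initial state.

In this paper we:
\begin{enumerate}
\item prove this theorem on every strongly connected transition graph, for every
list of peaks that represents the optimal value function;
\item obtain from the same inequalities that such lists exist, and determine
which rewards are collected once, forever or never;
\item show that in grid worlds the original explicit peaks form such a list.
\end{enumerate}

One correction is necessary. The discussion in \cite{explainable} removes the
delta peaks before selecting the dominant one. Read in that way the theorem is
false (Section~\ref{sec:delta}), so the version that we prove keeps them. Ties
aside, it also determines exactly when the comparison without delta peaks gives
the right destination.

\section{Related Work}

The only earlier proof that we know is the one in \cite{explainable}. It imports
two results from \cite{exact}: the optimal value function is a maximum of peaks,
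and a collected reward is collected once or infinitely often. It then argues
that the agent climbs to a local maximum, and shows by an induction with three
cases that dominance survives each step toward the peak. That induction can be
shortened to the triangle inequality, as in the usual proof that additively
weighted Voronoi cells are star-shaped (see \cite{voronoi}). Even then, one must
still show that the agent does step toward the peak, which \cite{explainable}
assumes. The proof below uses none of these steps.

Its two ingredients are known. The walk of a stationary policy is a path
followed by a cycle, as is standard in work on deterministic MDPs \cite{pt,mtz}.
Also, an ordering of rewards can be valued by joining them with shortest paths.
This is the viewpoint of the discounted-reward traveling salesman problem
\cite{blum}, and Zahavy, Hasidim, Kaplan and Mansour \cite{zahavy} apply it to
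deterministic MDPs whose rewards vanish once collected. Our contribution is to
recognize peaks as such orderings and to deduce dominance directly. For general
representations of value functions as maxima of simple functions, see
\cite{bach}.

\section{Review of Key Concepts}

The states form a finite, strongly connected directed graph (``fully connected''
in \cite{explainable}) in which every state has a successor. We write
$\delta(s,q)$ for the distance from $s$ to $q$ and $\phi(q)$ for the length of a
shortest cycle through $q$. Rewards satisfy $r(s)\ge0$. States with $r(s)>0$ are
\emph{reward states}, and there is at least one. For a discount factor
$0<\gamma<1$, the \emph{return} of a walk $x_0,x_1,\dots$ is
$\sum_{t\ge0}\gamma^t r(x_t)$. Its \emph{reward sequence} is what remains of the
walk when the states of zero reward are deleted.

Let $V^*(s)>0$ be the largest return from $s$. By standard dynamic programming
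\cite[Chapter 6]{puterman}, $V^*$ is the unique solution of
\begin{equation}\label{eq:bellman}
V(s)=r(s)+\gamma\max_{s\to s'}V(s'),
\end{equation}
and a walk is optimal exactly when each step goes to a successor with the
largest $V^*$. The \emph{agent} follows any fixed optimal policy that assigns
one successor to each state. A state is a \emph{local maximum} if none of its
successors has a larger $V^*$.

We describe all three kinds of peak in one notation.

\begin{definition}
A \emph{peak} is an infinite sequence
$I=d_1\cdots d_k(c_1\cdots c_m)^\infty$, where $k\ge0$, $m\ge1$, and
$d_1,\dots,d_k,c_1,\dots,c_m$ are distinct reward states. Write its terms as
$q_1,q_2,\dots$. A \emph{route} of $I$ from $s$ visits these terms in turn as
quickly as possible, at the times
\[
\tau_1=\delta(s,q_1),\qquad
\tau_{n+1}=\tau_n+
\begin{cases}
\delta(q_n,q_{n+1}) & \text{if } q_{n+1}\ne q_n,\\
\phi(q_n) & \text{if } q_{n+1}=q_n.
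\end{cases}
\]
The \emph{value} of $I$ at $s$ is $\PP_I(s)=\sum_{n\ge1}\gamma^{\tau_n}r(q_n)$.
The peak is \emph{located} at $q_1$ and has \emph{height} $h(I)=\PP_I(q_1)$, so
that $\PP_I(s)=\gamma^{\delta(s,q_1)}h(I)$.
\end{definition}

A \emph{baseline peak} is a sequence $b^\infty$. A \emph{delta peak} $dI$ puts a
new reward state $d$ in front of a peak $I$. Their values are the formulas of
\cite{exact}:
\[
\PP_{b^\infty}(s)=\gamma^{\delta(s,b)}\frac{r(b)}{1-\gamma^{\phi(b)}},
\qquad
\PP_{dI}(s)=\gamma^{\delta(s,d)}\bigl(r(d)+\PP_I(d)\bigr).
\]
A \emph{combined peak} has $k=0$ and $m\ge2$. As in the evaluation routine of
\cite{memoryless}, each reward state at which its cycle can be entered is
treated separately. Section~\ref{sec:grid} recovers the sum formula used in
\cite{explainable}.

\section{Methodology}

\subsection{Dominance}

\begin{definition}
A list $P$ of peaks is \emph{complete} if, for each reward state, it contains a
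highest peak located there. A peak $I\in P$ is \emph{dominant} at $s$ if
$\PP_I(s)>\PP_K(s)$ for every other $K\in P$.
\end{definition}

There are finitely many peaks, so complete lists exist, and one entry per reward
state is enough. The inequality is strict in \cite{explainable} too, where tied
peaks are set aside as co-dominant.

\begin{theorem}\label{thm:main}
Let $P$ be complete, and let $I\in P$ be located at $s_p$ and dominant at $s$.
\begin{enumerate}
\item[(a)] The agent started at $s$ reaches $s_p$, and collects its first reward
there.
\item[(b)] Unless another peak has the same location and height as $I$, the
agent's reward sequence is exactly $I$.
\item[(c)] The repeating part of $I$ contains a local maximum.
\end{enumerate}
\end{theorem}

\begin{proof}
The agent visits distinct states until it closes a cycle, which it then repeats.
The cycle contains a reward state, since otherwise leaving it for one would
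raise the return. Hence the agent's reward sequence $J$ is a peak. Let $K\in P$
be a highest peak with the same location as $J$. Then
\begin{equation}\label{eq:chain}
\PP_I(s)\;\le\;V^*(s)\;\le\;\PP_J(s)\;\le\;\PP_K(s).
\end{equation}
The first inequality holds because a route of $I$ earns at least $\PP_I(s)$. The
second holds because the agent earns $V^*(s)$ and reaches no term of $J$ sooner
than a route of $J$ does. The third is the choice of $K$. Since $I$ is dominant,
$K=I$ and equality holds throughout. So $J$ has the same location and height as
$I$, which proves (a) and (b).

For (c), equality shows that a route of $I$ is optimal and collects nothing
besides $I$. Among the states that it visits infinitely often, let $c$ have the
largest $V^*$, and let $c'$ be one that follows $c$ on the route. Then $c'$ is a
best successor of $c$ and $V^*(c')\le V^*(c)$, so $c$ is a local maximum. Also
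$r(c)=V^*(c)-\gamma V^*(c')>0$, so $c$ is in the repeating part of $I$.
\end{proof}

The exception in (b) cannot be avoided. On a row of three cells with rewards
$2,1,2$, an agent started in the middle may settle on either side.

The lists supplied to \cite{explainable} by \cite{exact,memoryless} are meant to
have $V^*$ as their maximum. Completeness is this same condition, so it is not
an extra hypothesis.

\begin{theorem}\label{thm:max}
A list $P$ is complete if and only if $V^*(s)=\max_{I\in P}\PP_I(s)$ for all $s$.
\end{theorem}

\begin{proof}
If $P$ is complete, \eqref{eq:chain} holds for every $I\in P$, dominant or not,
and gives the formula. Conversely, let $q$ be a reward state and choose $I\in P$
with $\PP_I(q)=V^*(q)$. If $I$ were located elsewhere, its route from $q$ would
earn at least $r(q)+V^*(q)$, which is impossible. So $I$ is located at $q$ with
height $V^*(q)$, and by the first inequality of \eqref{eq:chain} no peak there
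is higher.
\end{proof}

\subsection{Why Delta Peaks Must Be Kept}\label{sec:delta}

Take a row of six cells, with moves to the left and right, and let $\gamma=1/2$.
The values in the following table satisfy \eqref{eq:bellman}.
\begin{center}
\begin{tabular}{lcccccc}
\toprule
state & $s_0$ & $s_1$ & $s_2$ & $s_3$ & $s_4$ & $s_5$\\
\midrule
$r$   & 12 & 0 & 0   & 2 & 0  & 21\\
$V^*$ & 16 & 8 & 4.5 & 9 & 14 & 28\\
\bottomrule
\end{tabular}
\end{center}
No two rewards are adjacent, so the construction of \cite{exact} has no combined
peaks. At $s_2$, the baseline peaks located at $s_0,s_3,s_5$ have values $4$,
$4/3$ and $3.5$. A comparison without delta peaks therefore selects $s_0$, which
is even a true local maximum. Yet the only optimal walk is
$s_2,s_3,s_4,s_5,s_4,s_5,\dots$, and it never reaches $s_0$.

Theorem~\ref{thm:main} predicts the collected rewards correctly. The list
$s_0^\infty,\ s_3s_5^\infty,\ s_5^\infty$ is complete, and the delta peak
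$s_3s_5^\infty$ is dominant at $s_2$ with value $4.5$. In general, when there
are no ties, part (b) shows that the comparison without delta peaks finds the
final cycle exactly when it selects the cycle on which the dominant peak is
built. This is so, in particular, when the dominant peak is a baseline or
combined peak.

\subsection{Identifying Collected Rewards}

No further argument is needed here. If Theorem~\ref{thm:main}(b) applies to
$I=d_1\cdots d_k(c_1\cdots c_m)^\infty$, then the agent collects
$d_1,\dots,d_k$ once each and in that order, collects $c_1,\dots,c_m$ forever,
and collects nothing else.

This replaces \cite[Theorem 4]{explainable}, according to which the agent
collects every delta peak that exceeds the best baseline or combined peak at the
initial state. That rule fails on a $3\times3$ grid with $\gamma=1/2$ and
\[
r=\begin{pmatrix}0&0&2\\0&0&0\\1&0&48\end{pmatrix},
\qquad
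V^*=\begin{pmatrix}4.5&9&18\\8.5&16&32\\17&32&64\end{pmatrix}.
\]
At the upper left cell the best baseline peak has value $4$, and the two delta
peaks built on it have values $4.5$ and $4.25$. The agent crosses the top row
and descends the right column, so it never collects the reward $1$.

\subsection{Grid Worlds}\label{sec:grid}

Theorem~\ref{thm:main} allows repeating parts of any length, since directed
graphs need them. We now check that the original peaks suffice in a \emph{grid
world}, where all we use is that moves are reversible and the graph is
bipartite. Call a peak \emph{short} if its repeating part is one state or two
adjacent states.

For adjacent reward states $p,q$ and any $s$, we may name them so that
$\delta(s,q)=\delta(s,p)+1$. Since $\phi=2$ everywhere,
\[
\PP_{p^\infty}(s)+\PP_{q^\infty}(s)
=\gamma^{\delta(s,p)}\,\frac{r(p)+\gamma r(q)}{1-\gamma^2}
=\PP_{(pq)^\infty}(s)>\PP_{(qp)^\infty}(s).
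\]
The left side is the combined peak of \cite{explainable}, which is thus our
combined peak entered at its nearer end. (On other graphs the sum can exceed
$V^*$ and cannot be used. On an undirected triangle with unit rewards at two
corners, it is $2\gamma/(1-\gamma^2)$ at the third, where
$V^*=\gamma/(1-\gamma)$.)

\begin{theorem}
In a grid world, the short peaks form a complete list. If $I$ is dominant at $s$
in this list, then the reward sequence of the agent started at $s$ is $I$.
\end{theorem}

\begin{proof}
Let the agent's walk $x_0,x_1,\dots$ from any state $s$ enter its cycle, of
length $L$, at time $T$. Moves are reversible, so $V^*(x_{t+1})\ge V^*(x_{t-1})$
for $t>T$. The two sides have the same sum over a period, so they are equal, and
turning back on the cycle is also optimal. Hence for $T\le t\le T+L-2$ the walk
$x_0\cdots x_{t-1}(x_tx_{t+1})^\infty$ is optimal. As in the proof of
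Theorem~\ref{thm:main}, its reward sequence $J_t$ is a peak with
$\PP_{J_t}(s)=V^*(s)$. It is short, so Theorem~\ref{thm:max} gives completeness.

If $L>2$, then $L\ge4$, and $J_T$ and $J_{T+2}$ have disjoint repeating parts
and tie for the largest value. Dominance therefore forces $L=2$, and the agent's
reward sequence is $J_T=I$.
\end{proof}

\section{Conclusion}

A peak is a plan for collecting rewards. No plan is worth more than $V^*$, and
the agent's own plan is worth at least $V^*$. This comparison proves the
dominance theorem, represents the value function by peaks and identifies the
collected rewards. A map of the agent's destinations can be drawn by assigning
each state without ties to the repeating part of its dominant peak, provided
that delta peaks take part in the comparison.

\end{document}
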